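# Two offspring suffice: A discrete self-adaptive evolution strategy for all smooth strongly convex problems of a given dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A self-adaptive $(1,\lambda)$ evolution strategy (ES) never compares an offspring with its parent, and it leaves the control of its step length to selection. We show that this is enough for convergence if mutation makes suitable discrete choices. For each dimension $n$ and each $\lambda\ge2$, we construct one finite mutation distribution with which the ES almost surely minimizes every continuously differentiable convex function that has a unique minimizer. On strongly convex functions with Lipschitz gradient and condition number $\kappa$, the expected error decays at least like $e^{-t/(C\kappa)}$. Neither the distribution nor $C$ depends on the objective; we do not estimate their dependence on $n$ and $\lambda$. In contrast, take $\lambda=2$, $n\ge4$ and a learning rate below an absolute constant. Then the usual ES with normal mutation and log-normal step length updates fails on some strongly convex function with Lipschitz gradient, however the update is biased.

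**Keywords** Convergence · Evolution strategies · Self-adaptation · Discrete mutation · Quasiconvexity

## 1 Introduction

Self-adaptation is one of the oldest methods of step length control in real-coded evolutionary algorithms. Each offspring receives a randomly perturbed step length, which survives if the point that it produced survives. Under comma selection nothing else regulates the search: the objective value may rise, and no rule contracts the step length when it does. The basic question is whether this mechanism can be trusted on a problem to which it has not been tuned.

Hart [9] proposed to study this question with discrete random variables, and he argued that discrete choices are a way to design for robust convergence. He analyzed a discrete $(1,\lambda)$-ES on symmetric unimodal functions of one variable, for sufficiently large $\lambda$. He asked whether $\lambda=2$ is allowable, how the structure of the problem affects the least allowable $\lambda$, whether the theory extends to broad classes of multi-dimensional problems, and whether rates can be proved. Hart and DeLaurentis [10] treated separable problems with a related method.

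Later theory is strongest for methods that safeguard descent. The elitist $(1+1)$-ES with a success rule is well understood on smooth functions [1, 11], and a sufficient decrease test makes a wide class of ESs convergent [6]. Much less is known without such safeguards. Auger [2] proved log-linear behavior of the self-adaptive $(1,\lambda)$-ES on the one-dimensional sphere. Touré, Auger and Hansen [14] did so for other non-elitist ESs on scaling-invariant functions. These theorems do not determine the sign of the rate. Gissler [7] recently proved that the rate of an explicitly adaptive ES is positive on a positive definite quadratic when two parameters are chosen for its Hessian, and he deduced local convergence on more general functions.

In this paper we answer these four questions of Hart. If the mutation distribution is designed for the dimension and the population size, then every $\lambda\ge2$ is allowable on all smooth strongly convex functions at once, and the rate is of order $1/\kappa$, as for gradient descent (Theorem 1). To our knowledge, no non-elitist self-adaptive ES was previously known to converge on this class.

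We also show that discrete choices do more than simplify the proof. With two offspring, a small learning rate and $n\ge4$, the corresponding statement for normal mutation is false (Theorem 2). The difference comes from *collisions*. Two offspring of a discrete ES can draw the same mutation vector, and selection then compares their step lengths and nothing else.

Sections 2 and 3 prove these two theorems. They can be read independently, and their auxiliary notation is local.

## 2 Self-adaptive $(1,\lambda)$-ES with discrete choices

Figure 1 gives the ES of [9], with vectors as mutation steps. All of the $D^i$ and $B^i$ are independent copies of a positive random variable $D$ and a random vector $B$. We call $(x_t,\sigma_t)$ the *state*, and $\mathcal F_t$ denotes the history up to time $t$.

```
Given x_0 in R^n and σ_0 > 0
For t = 0, 1, ...
    For i = 1 : λ
        σ^i = σ_t · D^i
        x^i = x_t + σ^i · B^i
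    End
    j = least index that minimizes f(x^i)
    x_{t+1} = x^j,  σ_{t+1} = σ^j
End
```

**Fig. 1** The self-adaptive $(1,\lambda)$-ES in $n$ dimensions

**Assumption 1.** *The function $f:\mathbf R^n\to\mathbf R$*

1. *is continuous and attains its minimum,*
2. *has convex sublevel sets, and*
3. *is not constant on any nonempty open set.*

Every convex function with a unique minimizer qualifies. The ES only ranks points, so it behaves identically on any strictly increasing transform of $f$, continuous or not. We write $d(x)$ for the distance from $x$ to the set of minimizers.

**Theorem 1.** *Let $n\ge1$ and $\lambda\ge2$. There are a symmetric distribution for $B$ with finite support in $\mathbf Q^n$, a distribution for $D$ on two rational values $\gamma<1<\eta$, and a constant $C$, such that the following hold for every $f$ that satisfies Assumption 1 and every initial state. Let $H_0=\sigma_0+d(x_0)^2/\sigma_0$.*

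1. *$E\sum_t\sigma_t\le C(d(x_0)+\sigma_0)$. In particular, almost surely $\sigma_t\to0$ and $x_t$ converges along a path of finite length.*
2. *If $f$ is continuously differentiable, then the limit is almost surely stationary. If $f$ is also convex, then the limit is a minimizer.*
3. *If $\nabla f$ is $L$-Lipschitz, then $E\sum_t|\nabla f(x_t)|\le CLH_0$.*
4. *If in addition $|\nabla f(x)|\ge(L/\kappa)\,d(x)$ for all $x$, then*
$$E\,[d(x_t)+\sigma_t]\le C\kappa H_0\,e^{-t/(C\kappa)}.$$

Part 4 covers all strongly convex functions with condition number $\kappa$. We defer the proof to Sect. 2.5.

### 2.1 A discrete ES

For even $N$, fix symmetric sets $P_N$ of $N$ rational points in the unit ball with the following properties.

- **(P1)** As $N\to\infty$, the uniform distribution on $P_N$ converges to that on the ball, uniformly over convex Borel sets.
- **(P2)** For each unit vector $u$, at most $16n^2$ ordered pairs $p\ne p'$ in $P_N$ satisfy $u\cdot(p-p')=0$.

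To obtain such sets, take $\pm p_1,\dots,\pm p_{N/2}$ with the $p_i$ independent and uniform in the ball. The differences are linear forms in at most two of the $p_i$. Almost surely, any $n$ of them that are independent as forms are independent as vectors. If the differences orthogonal to $u$ involved more than $2(n-1)$ indices, we could select $n$ of them, each containing a new index. These would span $\mathbf R^n$, which is impossible. This gives (P2).

Sufficiently small rational perturbations preserve both this independence and weak convergence. Property (P1) follows because weak convergence to an absolutely continuous law is uniform over convex Borel sets [13].

The remaining parameters are a large integer $A$ and small positive rationals $\beta$ and $\tau$. Put
$$q=N^{-2},\qquad \rho=\frac{\lambda(\lambda-1)}{4N^5},\qquad R_0=\begin{cases}0,&\lambda=2\\ 1/2,&\lambda\ge3,\end{cases}\qquad b=\rho(R_0-2\beta).$$
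Let $G$ be a standard normal vector. Let $[G]$ be the nearest point of $\tau\mathbf Z^n$ if $|G|\le1/\tau$, and $0$ otherwise. We define $B$ together with an *ideal step* $\bar B$, which is used only in the analysis:

- With probability $1-q$, set $B=[G]$ and $\bar B=G$.
- With probability $q$, let $B=\bar B$ be uniform on $AP_N$. We call the elements of $AP_N$ *probes*.

Finally, let $D=1+\tau(\xi-b)$, where $\xi=\pm1$ with equal probability. The two values of $D$ are $\gamma$ and $\eta$. **Algorithm C** is the ES of Fig. 1 with these variables.

We will fix $\beta$ in terms of $n$ and $\lambda$. All statements in this section hold when $A$ is then taken sufficiently large, next $N$ sufficiently large, and last $\tau$ sufficiently small. *None of these thresholds depends on $f$ or on the state.* In particular we assume that $qA^2\le1$, $|b|\le1/2$ and $2/3\le\gamma<\eta\le2$. The symbol $o(1)$ denotes a quantity that vanishes as $\tau\to0$, uniformly in $f$ and the state.

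### 2.2 Search dynamics

The following examples explain the design.

**Example 1** Suppose that $B$ is normal. The offspring generated with the factors $\gamma$ and $\eta$ have distributions that differ by $O(\tau)$ in total variation. Selection therefore changes the mean factor by only $O(\tau^2)$. This is also the order of the inflation of $E\sigma_t$ that is caused by the random walk of $\log\sigma_t$.

**Example 2** Suppose that two offspring draw the same probe $v$ and different factors. The longer step wins if $f(x+\eta\sigma v)<f(x+\gamma\sigma v)$, however small $\tau$ is. Such collisions can change the mean factor by an amount of order $\rho\tau$, which dominates $\tau^2$. They act like a success rule, although the parent is never evaluated.

To use this effect we need to describe the shape of $f$ at the scale of the step length. Let $\mathbb B(x,a)$ be the open ball of radius $a$ about $x$. A *normal* at $y$ is a unit vector $\nu$ such that $\nu\cdot(z-y)\le0$ whenever $f(z)\le f(y)$. We say that $f$ is *$\theta$-linear* on a ball $U$, with unit direction $u$, if
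$$y,z\in U\ \text{ and }\ u\cdot(z-y)>\theta|z-y|\quad\Longrightarrow\quad f(z)>f(y).$$

**Lemma 1.** *Suppose that $f$ satisfies parts 2 and 3 of Assumption 1, and let $\theta\le1/2$. Every point has a normal, and every level set has measure zero. If all normals at points of a ball $U$ are within $\theta$ of $u$, then $f$ is $\theta$-linear on $U$. Conversely, if $f$ is $\theta$-linear on $U$ with direction $u$, then these normals are within $2\theta$ of $u$.*

*Proof.* The convex set $\{f<f(y)\}$ omits $y$, so it misses an open half-space with $y$ on its boundary. If $y$ were interior to $\{f\le f(y)\}$, then $f$ would be constant on a half-ball. Thus $y$ lies on the boundary of this convex set, which proves the first two claims.

Under the hypothesis of the third claim, $u\cdot(z-y)>\theta|z-y|$ implies $\nu\cdot(z-y)>0$ for a normal $\nu$ at $y$, and so $f(z)>f(y)$. For the converse, a normal lies in the polar of the cone $\{w:u\cdot w<-\theta|w|\}$. Its angle with $u$ is therefore at most $\arcsin\theta\le2\theta$. □

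Proposition 1 will fix constants $r>0$ and $\theta\in(0,1/2)$ that depend only on $n$ and $\lambda$. We call a state $(x,\sigma)$

- *bent* if $f$ is not $\theta$-linear on $\mathbb B(x,r\sigma)$;
- *wedged* if there are points $y_1,y_2\in\mathbb B(x,3(r+4)\sigma)$, with $f(y_i)\ge f(x)$, that have normals more than $\theta$ apart;
- *flat* if $f$ is $\tau$-linear on $\mathbb B(x,\sigma/\tau)$.

We will show that the search makes progress unless the state is bent, that wedged states contract the step length, and that flat states expand it. The next lemma connects the first two facts.

**Lemma 2.** *There is $p_0>0$, depending only on $n$, $\lambda$ and $r$, such that under Assumption 1 a bent state is followed by a wedged state with probability at least $p_0$.*

*Proof.* Let $U=\mathbb B(x,(r+4)\sigma)$. Call $z\in U$ *clean* if any two normals at points of $U\cap\{f\ge f(z)\}$ are within $\theta$ of each other. If the next point lies in $U$ and is not clean, then the next state is wedged, because $\gamma\ge2/3$.

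By Lemma 1, two points of $\mathbb B(x,r\sigma)$, possibly equal, have normals more than $\theta$ apart. The one with the lower value, say $y$, is not clean.

We claim that $U$ contains a ball of radius $\sigma$ with no clean point. We may assume that a clean point exists; let $u$ be a normal there. Every normal at a clean point is within $\theta$ of $u$, as we see by applying the definition to the lower of the two points. Now let $z\in\mathbb B(y-3\sigma u,\sigma)\subset U$. Then $u\cdot(y-z)\ge2\sigma>\theta|y-z|$. If $z$ were clean, this would give $f(y)>f(z)$, and $y$ would be clean. This proves the claim.

With probability at least some $p_0(n,\lambda,r)$, no offspring uses a probe and all $\lambda$ ideal offspring lie in the concentric ball of radius $\sigma/2$. For small $\tau$, all actual offspring then lie in the ball of the claim. □

### 2.3 Analysis of $x_t$

The analysis in [9] measures progress by $|x_t|+W\sigma_t$. In several dimensions, a descent direction can be almost orthogonal to the direction of the minimizer, so we need a substitute for $|x_t|$. We use the mean width of a descent orbit.

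Mean width was used to bound the length of descent curves by Manselli and Pucci [12] and by Daniilidis et al. [4], and the cone argument below comes from that work. Orbits of successive projections are studied in [5]. We give a full proof in the form that we need.

**Lemma 3.** *There is $c_n\in(0,1)$ with the following property. For each $f$ that satisfies Assumption 1 there is a 1-Lipschitz function $\Psi$, with $0\le\Psi\le d$, such that*
$$\Psi(x-\ell u)\le\Psi(x)-c_n\ell$$
*whenever $f$ is $\theta$-linear on $\mathbb B(x,2\ell)$ with direction $u$ and $\theta\le c_n/2$.*

*Proof.* For $j\ge1$ and $0\le i\le j^2$, let $K_i=\{f\le\min f+(j^2-i)/j\}$. Starting from $y_0=x$, let $y_i$ be the projection of $y_{i-1}$ onto $K_i$. Define
$$\Psi_j(x)=\int\max_i\,(e\cdot y_i)\,de,$$
where $de$ is the uniform probability on the unit sphere. Projections are nonexpansive, so $\Psi_j$ is 1-Lipschitz. It is nonnegative and vanishes at minimizers, so $\Psi_j\le d$. Note that the orbit of $y_i$ is $\{y_i,y_{i+1},\dots\}$.

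Suppose that $y_i\ne y_{i-1}$. For $l>i$, the projection property gives $(y_i-y_{i-1})\cdot(y_l-y_i)\ge0$. For $i<l<m$, nonexpansiveness gives $|y_l-y_m|\le|y_i-y_m|$, and hence $(y_l-y_i)\cdot(y_m-y_i)\ge0$. Thus the unit vectors along $y_i-y_{i-1}$ and along the nonzero $y_l-y_i$ have nonnegative inner products.

Let $g$ be the point of least norm in their convex hull. By Carathéodory's theorem, $|g|\ge a:=(n+1)^{-1/2}$. By minimality, each of these unit vectors has inner product at least $a$ with $g/|g|$. If $e$ is within $a/2$ of $-g/|g|$, it follows that
$$e\cdot y_{i-1}\ge\max_{l\ge i}\,(e\cdot y_l)+\tfrac a2|y_i-y_{i-1}|.$$
For other $e$, adding a point to the orbit cannot lower the maximum. Let $2c_n$ be $a/2$ times the measure of this spherical cap. Then
$$\Psi_j(y_{i-1})-\Psi_j(y_i)\ge2c_n|y_i-y_{i-1}|.\tag{1}$$

Let $\Psi$ be a locally uniform limit of a subsequence of the $\Psi_j$. Take $x,\ell,u$ as in the statement, and let $0<\varepsilon<\ell$. On the closed ball of radius $\ell$ about $x$, the function $f(y)-f(y-\varepsilon u)$ has a positive minimum. So this ball contains no minimizer, and for large $j$ each step of the orbit of $x$ that starts in it has length at most $\varepsilon$.

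Stop at the first $y_i$ for which the distance traveled, $\ell'$, is at least $\ell$. Then $\ell'\le\ell+\varepsilon$. Each nonzero step so far is opposite to a normal at its endpoint. Lemma 1 therefore gives $|y_i-(x-\ell'u)|\le2\theta\ell'\le c_n\ell'$. With (1) we obtain $\Psi_j(x-\ell u)\le\Psi_j(x)-c_n\ell+\varepsilon$. Now let $j\to\infty$ and $\varepsilon\to0$. □

**Proposition 1.** *There are $k$, $r$, $\theta$ and $C_1$, depending only on $n$ and $\lambda$, such that under Assumption 1*
$$E(\Psi(x_{t+k})\mid\mathcal F_t)\le\Psi(x_t)-\sigma_t+C_1\sigma_t\mathbf 1\{(x_t,\sigma_t)\text{ is bent}\}.$$

*Proof.* Let $\mu>0$ be the expected maximum of $\lambda$ independent standard normal variables. Choose $k$ with $c_n\mu k\ge\sqrt{\lambda nk}+2$, and put $X=(x_{t+k}-x_t)/\sigma_t$.

A selected mutation vector has second moment at most $\lambda E|B|^2$. Since $qA^2\le1$, for small $\tau$ we can bound $E|X|^2$ in terms of $n$ and $\lambda$ alone. As $\Psi$ is 1-Lipschitz, this proves the inequality in bent states, with a constant $C_1$ that does not depend on $r$ or $\theta$.

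Now suppose that $f$ is $\theta$-linear on $\mathbb B(x_t,r\sigma_t)$ with direction $u$. In each of the next $k$ generations, take that one of the $\lambda$ normal vectors $G$ for which $u\cdot G$ is least. Let $Y$ be the sum of these $k$ vectors. They are independent, with mean $-\mu u$ and second moment at most $\lambda n$. Hence $E|Y+\mu ku|\le\sqrt{\lambda nk}$.

Given $M\ge1$, put $r=2k(M+\mu)$ and $\theta=\min\{c_n/2,\,1/(8M^2)\}$. Consider the event that in these generations no probe is used, every $|G|\le M$, and any two vectors of the same generation satisfy $|u\cdot(G-G')|\ge1/M$. On this event, for small $\tau$, all offspring lie in the ball and are ranked by $u\cdot G$. Thus $|X-Y|=o(1)$.

The complement has probability at most $\lambda kq$ plus a term that vanishes as $M\to\infty$. By the Cauchy–Schwarz inequality we can fix $M=M(n,\lambda)$ so that $E|X-Y|\le1$ for large $N$ and small $\tau$. Lemma 3 with $\ell=\mu k\sigma_t$ now gives
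$$E(\Psi(x_{t+k})\mid\mathcal F_t)\le\Psi(x_t)+\sigma_t\big(-c_n\mu k+\sqrt{\lambda nk}+1\big)\le\Psi(x_t)-\sigma_t.\qquad\square$$

We now fix a rational $\beta$ with
$$0<\beta\le\frac{\theta p_0}{224\,C_1}.\tag{2}$$

### 2.4 Analysis of $\sigma_t$

Fix a state $(x,\sigma)$, and let $\xi^*$ be the value of $\xi$ for the selected offspring. For a probe $v$, define
$$s(v)=\operatorname{sign}\big(f(x+\gamma\sigma v)-f(x+\eta\sigma v)\big),\qquad w(v)=P\big(f(x+\sigma\bar B)>f(x+\sigma v)\big),$$
and let
$$R=\frac1N\sum_v s(v)\,w(v)^{\lambda-2},$$
with the convention $0^0=1$. This quantity measures the effect of collisions.

The factors can also decide between offspring with different ideal steps, if these are nearly tied. Call two points *$a$-close* if $f$ takes a common value on the closed balls of radius $a$ about them. Put $h=\sqrt\tau$ and
$$\zeta(x,\sigma)=P\big(\bar B^1\ne\bar B^2,\text{ and }x+\sigma\bar B^1,\ x+\sigma\bar B^2\text{ are }\sigma h\text{-close}\big).$$

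**Lemma 4.** *For continuous $f$, we have $|E\xi^*-\rho R|\le\lambda^2\zeta(x,\sigma)+\lambda^3N^{-8}+o(1)$.*

*Proof.* Group the offspring by their ideal points $x+\sigma\bar B^i$. If one ideal point has a strictly smaller value than the others, let $\xi'$ be the value of $\xi$ for the best actual offspring in that group. Otherwise let $\xi'=0$.

Outside an event of probability $\binom\lambda2\zeta+o(1)$, every offspring is within $\sigma h$ of its ideal point, and no two distinct ideal points are $\sigma h$-close. Then $f$ maps the corresponding balls to disjoint intervals, so $\xi^*=\xi'$.

Now condition on the ideal points. If the best group has one member, then $\xi'$ has mean zero. If it consists of two copies of a probe $v$, then $\xi'$ has mean $s(v)/2$. The latter event has probability $\binom\lambda2(q/N)^2w(v)^{\lambda-2}$, and summing over $v$ gives $\rho R$. A group of three or more occurs with probability at most $\lambda^3N(q/N)^3=\lambda^3N^{-8}$. □

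**Lemma 5.** *Under Assumption 1,*
$$R\le R_0+\beta-\tfrac\theta7\mathbf 1\{(x,\sigma)\text{ is wedged}\}.$$
*If $f$ is any continuous function and the state is flat, then $R\ge R_0-\beta$ and $\zeta\le16n^2N^{-6}+o(1)$.*

*Proof.* Call a probe $v$ *successful* if $f(x+\gamma\sigma v)\le f(x)$, and let $Q$ be the fraction of probes that are successful. If $v$ is not successful, then $x$ is interior to the sublevel set of $x+\gamma\sigma v$. A normal $\nu$ at the latter point then has $\nu\cdot v>0$, so $s(v)=-1$. Hence $R-R_0\le2(Q-\frac12)$ if $\lambda=2$, and $R-R_0\le Q-\frac12$ if $\lambda\ge3$.

The successful probes lie in a half-space through the origin, given by a normal at $x$. By (P1), $Q\le\frac12+\frac\beta2$.

In a wedged state, a successful probe $Ap$ satisfies $\nu_i\cdot p\le6(r+4)/A$ for two normals with $|\nu_1-\nu_2|>\theta$. These inequalities define a convex set that occupies a fraction at most $\frac12-\frac\theta{2\pi}+O(1/A)$ of the unit ball. For large $A$ and $N$ we get $Q\le\frac12-\frac\theta7$. This proves the upper bound.

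Now let the state be flat with direction $u$, and let $\Phi$ be the normal distribution function.

- If $u\cdot v\le-\sqrt A$, then $s(v)=1$ and $w(v)\ge\Phi(\sqrt A)-q-o(1)$.
- If $u\cdot v\ge\sqrt A$, then $s(v)=-1$ and $w(v)\le\Phi(-\sqrt A)+q+o(1)$.

By (P1), for large $A$ and $N$ each of these classes contains a fraction of the probes that is arbitrarily close to $\frac12$. Hence $R\ge R_0-\beta$.

Finally, with probability $1-o(1)$ both ideal steps have length less than $1/(2\tau)$. Closeness then implies
$$|u\cdot(\bar B^1-\bar B^2)|\le3h+\tau|\bar B^1-\bar B^2|.$$
This has probability $o(1)$ if either step is normal. By (P2) and compactness of the sphere, for small $\tau$ it holds for at most $16n^2$ pairs of distinct probes. Each pair has probability $N^{-6}$. □

In a general state, near ties can be far more likely than collisions. For example, many probes may end on one level surface. The next lemma shows that no objective satisfying Assumption 1 can arrange this often.

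**Lemma 6.** *There is $C_2$, depending only on $n$, $\lambda$ and $A$, such that under Assumption 1, for $t\ge3$,*
$$E(\zeta(x_t,\sigma_t)\mid\mathcal F_{t-3})\le C_2N^{-6}+o(1).$$

*Proof.* Let $G$ be standard normal with density $\varphi$, and independent of $\bar B^1,\bar B^2$. We first show that
$$\limsup_{a\to0}\ \sup_f\ P\big(\bar B^1\ne\bar B^2,\text{ and }G+\bar B^1,\ G+\bar B^2\text{ are }a\text{-close}\big)\le C_3N^{-6},\tag{3}$$
where $C_3=16n^2\int\sup_{|v|\le A}\varphi(z-v)\,dz$.

Take sequences $a_j\to0$ and $f_j$ that realize the left side. By Lemma 1, for each rational $c\in(0,1)$ the function $f_j$ has a sublevel set $K_j(c)$ of Gaussian measure $c$. By Blaschke selection and a diagonal argument, we may assume that each $K_j(c)$ converges locally to a closed convex set $K(c)$. An interior point of $K(c)$ then has a neighborhood that is eventually inside $K_j(c)$, and an exterior point has one that is eventually outside. In particular, the sets $K(c)$ are nested and have Gaussian measure $c$.

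Put $F(y)=\inf\{c:y\in K(c)\}$, with $\inf\emptyset=1$. The sublevel sets of $F$ are convex, and its level sets have measure zero. Suppose that $F(y)<F(y')$, and that neither point lies in the null set $\bigcup_c\partial K(c)$. Using a rational $c$ between the two values, we see that $y$ and $y'$ are eventually not $a_j$-close for $f_j$. By Fatou's lemma, the left side of (3) is at most
$$P\big(\bar B^1\ne\bar B^2,\ F(G+\bar B^1)=F(G+\bar B^2)\big)=N^{-6}\sum_{v\ne v'}\int_{T(v'-v)}\varphi(z-v)\,dz.$$
Here $T(w)=\{z:F(z)=F(z+w)\}$, and the sum is over probes because normal steps tie with probability zero.

Suppose that $z$ and $z'=z+cw$ both lie in $T(w)$, where $0<c<1$. Then $z'$ is between $z$ and $z+w$, and $z+w$ is between $z'$ and $z'+w$. Convexity of the sublevel sets gives $F(z')\le F(z)=F(z+w)\le F(z')$, so $F(z')=F(z)$.

By the Lebesgue density theorem, almost every $z\in T(w)$ is a limit of points of $T(w)$ from both sides along the direction $w$. Every normal of $F$ at such a point is therefore orthogonal to $w$. Normals exist by Lemma 1, so (P2) shows that almost every $z$ lies in $T(v'-v)$ for at most $16n^2$ pairs. This proves (3).

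Now translate and rescale so that $x_{t-3}=0$ and $\sigma_{t-3}=1$. In each generation, the law of the selected pair $(\xi,\bar B)$ is at most $\lambda$ times its law before selection. At the cost of a factor $\lambda^3$, we may therefore treat the next three steps as independent and unselected. Let $S$ be the sum of their ideal steps.

With probability $1-o(1)$, we have $\sigma_t\le2$ and each $x_t+\sigma_t\bar B^i$ is within $h$ of $S+\bar B^i$. The event that defines $\zeta$ then makes $S+\bar B^1$ and $S+\bar B^2$ $3h$-close. Except with probability $q^3=N^{-6}$, some summand of $S$ is normal. Condition on the other two summands and apply (3) to a translate of $f$. The lemma follows with $C_2=\lambda^3(C_3+1)$. □

Near ties thus have average probability $O(N^{-6})$, while collisions have probability of order $N^{-5}$. This gap gives us control of the step length. We write $E[\sigma_t;\text{wedged}]$ for the expectation of $\sigma_t$ over the event that the state at time $t$ is wedged, and similarly for bent states.

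**Proposition 2.** *Under Assumption 1, for $t\ge3$,*
$$E\sigma_{t+1}-E\sigma_t\le\tau\rho\Big(4\beta\,E\sigma_t-\tfrac\theta7E[\sigma_t;\text{wedged}]\Big).\tag{4}$$
*For any continuous $f$, in a flat state,*
$$E(\sigma_t/\sigma_{t+1}\mid\mathcal F_t)\le1-c,\qquad\text{where } c=\tau\rho\beta/4.\tag{5}$$

*Proof.* Let $\epsilon_t$ be the error bound of Lemma 4 at time $t$. Since $\rho\ge N^{-5}/2$, we can take $N$ large and then $\tau$ small so that two bounds hold. First, $E(\epsilon_t\mid\mathcal F_{t-3})\le\rho\beta/2$ under Assumption 1, by Lemma 6. Second, $\epsilon_t\le\rho\beta/2$ in flat states, by Lemma 5.

The first bound gives $E[\sigma_t\epsilon_t]\le(\eta/\gamma)^3(\rho\beta/2)E\sigma_t\le\rho\beta E\sigma_t$. Now $\sigma_{t+1}/\sigma_t=1+\tau(\xi^*-b)$, and the conditional mean of $\xi^*-b$ is within $\epsilon_t$ of $\rho(R-R_0+2\beta)$. Thus (4) follows from Lemma 5.

In a flat state this conditional mean is at least $\rho\beta/2$. Since $1/(1+a)\le1-a+2a^2$ for $|a|\le1/2$, the left side of (5) is at most $1-\tau\rho\beta/2+8\tau^2\le1-c$. □

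### 2.5 Convergence analysis

All parameters are now fixed. Below, $C$ denotes constants that depend only on them. Because $B$ is bounded, there is a constant $M$ such that every offspring lies within $M\sigma_t$ of $x_t$.

*Proof* **[Theorem 1].** *Part 1.* Let $S_T=\sum_{t<T}E\sigma_t$, which is finite. Summing Proposition 1 over $t<T$ and using $0\le\Psi\le d$, we get
$$S_T\le C(d(x_0)+\sigma_0)+C_1\sum_{t<T}E[\sigma_t;\text{bent}].$$
Lemma 2 gives $E[\sigma_t;\text{bent}]\le(2/p_0)E[\sigma_{t+1};\text{wedged}]$. Summing (4) gives
$$\sum_{t\le T}E[\sigma_t;\text{wedged}]\le C\sigma_0+\frac{28\beta}\theta S_{T+1}.$$
By (2), these combine to $S_T\le C(d(x_0)+\sigma_0)+S_{T+1}/4$. Since $S_{T+1}\le\sigma_0+2S_T$, part 1 follows.

*Part 2.* A state is flat if
$$\nabla f(x)\ne0\quad\text{and}\quad|\nabla f(y)-\nabla f(x)|\le\tau|\nabla f(x)|\ \text{ for all }y\in\mathbb B(x,\sigma/\tau).\tag{6}$$
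On the event that the limit is not stationary, all late states are therefore flat. By (5) and Jensen's inequality, the increments of $\log\sigma_t$ then have conditional mean at least $c$. They are bounded, so the strong law for martingales gives $\sigma_t\to\infty$ almost surely on this event. By part 1, the event has probability zero.

*Part 3.* Let $\ell_t=|\nabla f(x_t)|/L$ and $U_t=\ell_t^2/\sigma_t$. Then $\ell_{t+1}\le\ell_t+M\sigma_t$. Choose $a\in(0,\tau^2]$ with $(1+Ma)^2(1-c)\le1-c/2$.

If $\sigma_t\le a\ell_t$, then (6) holds, and (5) gives $E(U_{t+1}\mid\mathcal F_t)\le(1-c/2)U_t$. Otherwise $U_{t+1}\le C\sigma_t$. Hence $EU_{t+1}\le(1-c/2)EU_t+CE\sigma_t$. With part 1, this yields
$$E\sum_t(\sigma_t+U_t)\le C\,(d(x_0)+\sigma_0+U_0).\tag{7}$$
Part 3 follows because $2\ell_t\le\sigma_t+U_t$, $\ell_0\le d(x_0)$ and $2d(x_0)\le H_0$.

*Part 4.* Let $Z_t=d(x_t)+\sigma_t+U_t$ and $W_t=E(\sum_{j\ge t}Z_j\mid\mathcal F_t)$. We have $\kappa\ge1$ and $d(x_t)\le\kappa\ell_t$. Applying (7) from the state at time $t$ gives $Z_t\le W_t\le C\kappa Z_t$. Therefore
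$$E(W_{t+1}\mid\mathcal F_t)=W_t-Z_t\le\Big(1-\frac1{C\kappa}\Big)W_t .$$
So $EZ_t\le C\kappa Z_0e^{-t/(C\kappa)}$, and $Z_0\le2H_0$. □

On nonconvex problems, Algorithm C has a guarantee like the one that [9] gives for elitist evolutionary pattern search.

**Corollary 1.** *Let $f$ be continuously differentiable. Suppose that it has a local minimizer $\bar x$ near which it is $C^2$ with positive definite Hessian. Then almost surely on the event that $\{x_t\}$ is bounded, $\sigma_t\to0$ and $\{x_t\}$ has a stationary limit point.*

*Proof.* Near $\bar x$, the function $f$ agrees with a strongly convex function on $\mathbf R^n$. Apply part 1 and Markov's inequality to that function. They give $\varepsilon>0$ such that, from any state with $|x-\bar x|+\sigma\le\varepsilon$, with probability at least $1/2$ all offspring stay where the functions agree and $\sigma_t\to0$.

Any pair $(D,B)$ in the support is selected if all offspring draw it, and the support of $B$ contains $0$ and the $\pm\tau e_i$. So such a state is reached from the set $\Omega_m=\{|x|\le m,\ 1/m\le\sigma\le m\}$ with probability bounded below. By Lévy's zero–one law, infinitely many visits to $\Omega_m$ would imply $\sigma_t\to0$, which is absurd. Thus each $\Omega_m$ is almost surely visited finitely often.

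Each generation moves at least $\gamma\tau\sigma_t$ with probability bounded below, so bounded iterates almost surely have bounded step lengths. Hence $\sigma_t\to0$. If no limit point were stationary, all late states would satisfy (6). This is impossible, as in part 2. □

## 3 Self-adaptive $(1,2)$-ES with normal mutation

Let **Algorithm G** be the ES of Fig. 1 with $\lambda=2$, with $B$ standard normal, and with $D=\exp(m+\tau\xi)$. Here $\xi$ is either standard normal or $\pm1$ with equal probability. The usual log-normal rule has $m=0$.

Beyer [3] derived the second-order response of the step length to selection on the sphere. Hansen [8] analyzed linear functions, on which two offspring exert no selection on the step length. We combine calculations of this kind with a super-martingale on a ridge.

**Theorem 2.** *There is an absolute constant $\tau_0>0$ with the following property. For all $n\ge4$, $0<\tau\le\tau_0$ and $m\in\mathbf R$, there is a strongly convex function on $\mathbf R^n$ with Lipschitz gradient on which Algorithm G fails:*

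1. *If $m\ge0$, then from every initial state, $x_t$ converges to the minimizer with probability zero.*
2. *If $m<0$, then from some initial state, this probability is less than one.*

This includes the customary choice $\tau=1/\sqrt n$ in all sufficiently large dimensions. It also includes Algorithm C with $\lambda=2$, $n\ge4$ and small $\tau$, after $B$ is replaced by a normal vector.

### 3.1 Search dynamics

Write $x=(y,z)\in\mathbf R\times\mathbf R^{n-1}$, and consider
$$f(y,z)=\psi(y)+\varepsilon|z|^2,\qquad\psi(y)=y^2+K\min(y,0)^2.\tag{8}$$
Here $K$ will be a large absolute constant, and $\varepsilon>0$ is chosen last. After one generation $z\ne0$ almost surely. Put
$$u=y/\sigma,\qquad r=\sigma/|z|,\qquad e^s=r/\varepsilon.$$
A prime on a state variable denotes its value in the next generation, and $T=\log(\sigma'/\sigma)$.

Let $g_1$ be the $y$-component of $B$, let $B_z$ be its $z$-part, and let $g_2=B_z\cdot z/|z|$. Offspring are ranked by
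$$\psi(u+Dg_1)+2e^{-s}Dg_2+\varepsilon D^2|B_z|^2.$$
The *planar* ranking omits the last term, and the *transverse* ranking keeps only the first.

**Lemma 7.** *The true and planar rankings disagree with probability at most $C\varepsilon^{1/2}$. The planar and transverse rankings disagree with probability at most $Ce^{-s/2}$. The constant $C$ depends only on $n$ and the law of $D$.*

*Proof.* Condition on everything except $g_1$ for the first offspring. A disagreement requires $\psi(u+Dg_1)$ to lie in a given interval. Its length $\ell$ is at most the sum of the absolute values of the omitted terms. On each half-line we have $|\psi(a)-\psi(b)|\ge(a-b)^2$, so the conditional probability is at most $\sqrt\ell/D$. Now take expectations. □

Let $g^*$ be the vector $(g_1,g_2)$ selected by the planar ranking when $D\equiv1$. Define
$$\delta(u,s)=2-E|g^*|^2\in[-2,2].$$

**Lemma 8.** *Under the planar ranking, $|ET-m|\le C_0\tau^2$ for an absolute constant $C_0$. If $0\le m\le C_0\tau^2$ and $\tau\le1$, then, with absolute implied constants,*
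$$ET=m-\delta\tau^2+O(\tau^3),\qquad ET^2=\tau^2+O(\tau^3).$$

*Proof.* Let $W(t_1,t_2)$ be the probability that the first offspring wins, given that $\log D^i=t_i$. The derivatives in $t$ of the density of $e^t(g_1,g_2)$ have $L^1$ norms that do not depend on $t$. Hence the first and second derivatives of $W$ are bounded by absolute constants.

We have $W(t_1,t_2)+W(t_2,t_1)=1$, and differentiating the density gives $\partial_1W(0,0)=-\delta/2$. Therefore
$$W=\tfrac12+O(|t_1-t_2|)\qquad\text{and}\qquad W=\tfrac12-\tfrac\delta2(t_1-t_2)+O(t_1^2+t_2^2).$$
Insert these in $EH(T)=2E[H(t_1)W(t_1,t_2)]$, where $t_i=m+\tau\xi_i$. The first expansion with $H(t)=t-m$ gives the first claim. The second, with $H(t)=t$ and $H(t)=t^2$, gives the others. □

So, to second order, the mean step length grows when $m\ge0$ and $\delta<1/2$. The next lemma shows that on the ridge (8), $\delta$ is less than $1/2$ on average, even when the step length is far too large for progress.

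**Lemma 9.** *There are absolute constants $K$ and $s_1$ such that $E\,\delta(u',s')\le0.495$ whenever $|s|\ge s_1$ and $P(|s'-s|>1)\le0.001$.*

*Proof.* Changing the ranking on an event of probability $p$ changes $\delta$ by $O(\sqrt p)$.

As $K\to\infty$, the transverse ranking tends to the following *wall ranking*: positive values of $u+g_1$ beat negative ones, and between values of the same sign the smaller absolute value wins. Indeed, a disagreement requires the negative point to be within $K^{-1/2}|g_1^1-g_1^2|$ of zero. The probability of this vanishes uniformly in $u$.

Let $\varphi$ and $\Phi$ be the one-dimensional normal density and distribution function. Under the wall ranking, an offspring with $g_1=g$ wins with probability $w(g)=\Phi(g)$ if $g<-u$, and $w(g)=1-\Phi(g)+\Phi(-u)$ otherwise. Integration by parts shows that the corresponding value of $\delta$ is
$$\delta_0(u)=2\int(1-g^2)\varphi(g)w(g)\,dg=2\varphi(u)\big(\varphi(u)+u\Phi(u)\big).$$

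The function $\delta_0$ is positive and log-concave, since its last factor is $\int_{-\infty}^u\Phi$. We have $\delta_0(0.2)=0.3964\ldots$, $\delta_0(1)>0.52$ and $\delta_0(1.5)=0.3961\ldots$. With $I=[0.2,1.5]$, it follows that $\delta_0\le0.397$ off $I$ and $\delta_0\ge0.396$ on $I$.

An antiderivative of $\delta_0$ is $\frac2{\sqrt\pi}\Phi(\sqrt2u)-2\varphi(u)\Phi(u)$, which gives $\int_I\delta_0=0.6307\ldots$. Also, $u'$ is one of two copies of $u/D+g_1$, so its density is at most $2\varphi(0)<0.8$. Hence
$$E\,\delta_0(u')\le0.397+0.8\,(0.631-1.3\cdot0.396)<0.49.$$

By Lemma 7 with $n=2$ and $D\equiv1$, we can fix $K$ and $s_1$ so that $|\delta-\delta_0|\le0.001$ for $s\ge s_1-1$.

For negative $s$, note that the planar score has a gradient of norm at least $2e^{-s}$ at $g=0$. It differs from its linearization by at most $(K+1)g_1^2$. For a linear score $\delta=0$, because the minimum of two independent standard normal variables has second moment one. After enlarging $s_1$, we therefore have $|\delta|\le0.001$ for $s\le-s_1+1$. The lemma follows because $\delta\le2$. □

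### 3.2 Super-martingale analysis

Let $J=|z|/|z'|$, so that $s'=s+T+\log J$. Since $n-1\ge3$, for unit vectors $e$ and all $a>0$ we have
$$E|e+aB_z|^{-p}\le C_{n,p}\quad(0<p<3),\qquad\big\||e+aB_z|^{-1/2}-1\big\|_{L^2}\le C_n\min(a,1).\tag{9}$$
The first bound holds because the density of $e+aB_z$ on $\mathbb B(0,1/2)$ is bounded uniformly in $a$. The second follows from the first by splitting at $|aB_z|=1/2$. Moments for the selected offspring are bounded by summing over both offspring.

Put $\alpha=0.995$. What matters is that $\alpha<1$ and $\alpha/2>0.495$.

**Proposition 3.** *There is an absolute constant $\tau_0$ such that the following holds for $n\ge4$, $0<\tau\le\tau_0$ and $0\le m\le C_0\tau^2$. There are $c>0$, $r_0\in(0,1]$ and a function $\Gamma(u,s)$, bounded above and below by positive multiples of $e^{\alpha s}$, such that for all sufficiently small $\varepsilon$,*
$$E\big[J^{1/2}\,\Gamma(u',s')\big]\ge\Gamma(u,s)+c\,e^{\alpha s}\qquad\text{whenever }r\le r_0.$$
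*None of $c$, $r_0$ and $\Gamma$ depends on $\varepsilon$.*

*Proof.* Choose a smooth function $a\ge\alpha$ that equals $\alpha$ outside a compact set and is at least 5 on $[-s_1,s_1]$. Define
$$h_1(s)=\exp\int_0^sa,\qquad h(s)=\int_{-\infty}^sh_1,\qquad\Gamma=h-\tau^2\delta h_1.$$
Both $h$ and $h_1$ are comparable to $e^{\alpha s}$, and the first three derivatives of $h$ are $O(e^{\alpha s})$. For small $\tau_0$, the function $\Gamma$ is also comparable to $e^{\alpha s}$.

Let $\bar\delta=E\,\delta(u',s')$. As $r\to0$ we have $J\to1$ in probability, uniformly in the state and in $\varepsilon$. So for small $\tau_0$ and $r_0$, the probability condition of Lemma 9 holds. It follows that $a(s)/2-\bar\delta\ge0.0025$ for every $s$.

By (9), replacing $J$ by 1 in the prefactor and in the arguments of $h$ and $h_1$ changes $E[J^{1/2}\Gamma(u',s')]$ by $o(1)e^{\alpha s}$ as $r\to0$. What remains is
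$$E\,h(s+T)-\tau^2E[\delta(u',s')\,h_1(s+T)].$$
By Lemma 7, we may compute the first term under the planar ranking, with error $o(1)e^{\alpha s}$ as $\varepsilon\to0$. Taylor's formula and Lemma 8 then give
$$E[J^{1/2}\Gamma(u',s')]=\Gamma+mh_1+\tau^2\Big(\frac a2-\bar\delta\Big)h_1+\big(O(\tau^3)+o(1)\big)e^{\alpha s},$$
where the constant in $O(\tau^3)$ is absolute. Choose $\tau_0$ so that the term of order $\tau^2$ dominates this error. Given $n$, $\tau$ and $m$, take $r_0$ and $\varepsilon$ small. □

*Proof* **[Theorem 2].** We consider three cases.

*Case 1: $0\le m\le C_0\tau^2$.* We use the function (8). In dimension $n-1\ge3$ the function $|z|^{-1/2}$ is strictly superharmonic. Thus $j(a)=E|e+aB_z|^{-1/2}$ decreases strictly from $j(0)=1$.

The transverse ranking ignores $B_z$, so under that ranking $EJ^{1/2}\le E\,j(r\min_iD^i)\le1$. Define $c_0>0$ by $1-2c_0=E\,j(r_0\min_iD^i)$.

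By Lemma 7, (9) and the Cauchy–Schwarz inequality, passing to the true ranking changes $EJ^{1/2}$ by at most
$$C\min(r,1)\,\min\big(1,\ \varepsilon^{1/4}+e^{-s/4}\big).$$
For $r\le1$ we have $\varepsilon\le e^{-s}$, so this is at most $Cre^{-(1-\alpha)s}=C\varepsilon e^{\alpha s}$. Consequently, for small $\varepsilon$,
$$EJ^{1/2}\le1+C\varepsilon e^{\alpha s}\quad(r\le r_0),\qquad EJ^{1/2}\le1-c_0\quad(r>r_0).\tag{10}$$

For a constant $M$, define
$$V=|z|^{-1/2}\big(1-\min(M\varepsilon\Gamma,c_0)\big).$$
If $r>r_0$, then $EV'\le V$ by (10).

Now let $r\le r_0$. We use the inequality $\min(a,c_0)\ge a-a^2/c_0$ for $a\ge0$. Since $\frac12+2\alpha<3$, (9) gives $E[J^{1/2}\Gamma(u',s')^2]\le Ce^{2\alpha s}$. With (10) and Proposition 3, we obtain
$$|z|^{1/2}EV'\le1-M\varepsilon\Gamma+\varepsilon e^{\alpha s}\big(C-Mc+CM^2\varepsilon e^{\alpha s}\big).$$
Here $\varepsilon e^{\alpha s}=\varepsilon^{1-\alpha}r^\alpha\le\varepsilon^{1-\alpha}$. Taking $M$ large and then $\varepsilon$ small makes the bracket negative, and again $EV'\le V$.

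Thus $V$ is a nonnegative super-martingale from any state with $z\ne0$, and so it is almost surely bounded. Since $V\ge(1-c_0)|z|^{-1/2}$, we have $\inf_{t\ge1}|z_t|>0$ almost surely.

*Case 2: $m>C_0\tau^2$.* We again use (8). By Lemmas 7 and 8, for small $\varepsilon$ the increments of $\log\sigma_t$ have conditional mean at least $(m-C_0\tau^2)/2$. Their variances are bounded, so $\sigma_t\to\infty$ almost surely. Since $|x_{t+1}-x_t|\ge\sigma_{t+1}\min_i|B^i|$, the iterates almost surely do not converge.

*Case 3: $m<0$.* Take $f(x)=|x|^2$, and choose $p\in(0,1)$ with $ED^p<1$. On a linear function, each offspring wins with probability $1/2$ given the factors, so the selected factor has the law of $D$. As $\sigma/|x|\to0$, the ranking by $f$ agrees with a linear ranking with probability tending to one. Hence there are $\bar\sigma>0$ and $\vartheta<1$ such that $E(\sigma')^p\le\vartheta\sigma^p$ whenever $|x|\ge1$ and $\sigma\le\bar\sigma$.

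Start with $|x_0|=2$. Up to and including the first exit from this region, both $\sum\sigma_t^p$ and $\sum|x_{t+1}-x_t|^p$ have expectation $O(\sigma_0^p)$. An exit requires the first sum to exceed $\bar\sigma^p$ or the second to exceed 1. For small $\sigma_0$, there is therefore a positive probability that $|x_t|\ge1$ for all $t$. □

## 4 Discussion

Our results support a strong form of Hart's design principle. The vector $B$ of Algorithm C can be made arbitrarily close to a normal vector in mean square. Yet for two offspring, $n\ge4$ and small learning rates, the discrete ES solves every strongly convex problem with Lipschitz gradient, and the normal ES does not. With normal mutation, selection on the step length is no stronger than the noise in it, and rare large steps undo the progress made along a ridge. Collisions make selection the stronger effect.

Theorem 1 is an existence result, and we do not recommend its parameters for practice. The constant $c_n$ is at least exponentially small in $n$, and the threshold for $\tau$ comes from a compactness argument. It would be valuable to know whether a mutation distribution that is independent of the objective can achieve a constant $C$ that is polynomial in $n$.

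Several other questions remain. On nonsmooth functions, Theorem 1 shows that the iterates converge but does not identify their limit. Theorem 2 does not cover large learning rates, dimensions below four, or $\lambda\ge3$, where normal mutation may behave better. Finally, we have not treated crossover, which is the remaining issue raised in [9].
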